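\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Eg}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\supp}{\mathrm{supp}}

\title{Inference Rules for Conditional Independence under Infinite Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Routh showed that conditional independence under an infinite measure amounts to ordinary conditional independence between projections of a Poisson point process. We ask whether the two standard devices for deducing one independence statement from others, $d$-separation and information inequalities, carry over with it. We show that $d$-separation is incomplete and find the complete criterion: a directed acyclic graph permits a dependence exactly when an active path fits into the union of two rooted vertex sets that have the same intersection with the conditioning set. The criterion can be checked in polynomial time, and for every graph some exponent measure on finitely many rays is faithful to it. Information inequalities are not even sound. We construct an exponent measure with a positive Lebesgue density that violates an inference rule valid for every probability distribution with a density.
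\end{abstract}

\section{Introduction and overview of results}\label{Sec:intro}

Graphical models for multivariate extremes and L\'evy processes rest on a conditional independence relation attached to an infinite measure. It is due to Engelke, Ivanovs and Strokorb \cite{EIS}, who built on Engelke and Hitz \cite{EH}. We use the general version of Bai and Routh \cite{BR}.

Let $V$ be a finite set. For $v\in V$, let $E_v$ be a Borel space with a distinguished point, which we always write as $0$. Call a measure $\Lambda$ on $(\prod_{v\in V}E_v)\setminus\{0\}$ \emph{admissible} if its $v$th marginal is $\sigma$-finite on $E_v\setminus\{0\}$ for each $v$, and
\[
\Lambda(y_A\neq0,\ y_B=0)\in\{0,\infty\}\qquad\text{for all disjoint }A,B\subseteq V.
\]
The main examples are the \emph{exponent measures}, by which we mean the measures on $[0,\infty)^V\setminus\{0\}$ that are finite away from the origin and satisfy $\Lambda(t\,\cdot)=t^{-1}\Lambda$ for $t>0$. On $\{y_C\neq0\}$, an admissible measure disintegrates over $y_C$ into probability measures, which we call conditional laws.

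\begin{Def}\label{Def:CI}
For disjoint $A,B,C\subseteq V$, write $A\perp B\mid C$ if
\begin{enumerate}[label=(C\arabic*)]
\item $\Lambda(y_A\neq0,\ y_B\neq0,\ y_C=0)=0$, and
\item for almost every $y_C\neq0$, the conditional law of $(y_A,y_B)$ is a product measure.
\end{enumerate}
If $C=\emptyset$, the constraint $y_C=0$ and condition (C2) are omitted.
\end{Def}

By \cite[Theorem 4.5 and Remark 4.7]{BR}, this agrees with the original definition through normalized restrictions. The same results show that it is equivalent to the ordinary relation $\xi_A\perp\xi_B\mid\xi_C$, where $\xi_A$ is the projection onto the coordinates in $A$ of a Poisson point process $\xi$ with mean measure $\Lambda$.

Each single statement is therefore a classical one. It is natural to ask whether the \emph{implications between statements} are also the classical ones. The semigraphoid axioms are known to hold (\cite[Theorem 5.3]{EIS}, \cite[Corollary 4.8]{BR}). For random vectors, two further facts are basic. First, $d$-separation yields all the independences entailed by a directed acyclic graph (DAG) \cite{GVP,Meek}. Second, submodularity of entropy yields valid rules beyond the semigraphoid axioms \cite{Stu}. We show that both facts fail for infinite measures, and we find the exact replacement for the first.

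Let $G$ be a DAG on $V$. Call $\Lambda$ \emph{Markov} if $A\perp B\mid C$ whenever $C$ $d$-separates $A$ from $B$ in $G$. Call $W\subseteq V$ \emph{rooted} if some $r\in W$, its \emph{root}, reaches every vertex of $W$ by a directed path inside $W$. Write $G[W]$ for the induced subgraph. Active paths are recalled in Section \ref{Sec:prelim}.

\begin{Def}\label{Def:rsep}
Let $A,B,C\subseteq V$ be disjoint. We say that $A$ and $B$ are \emph{r-connected} given $C$ if there are rooted sets $W,W'$, possibly equal, with
\[
W\cap C=W'\cap C,
\]
such that $G[W\cup W']$ has a path from $A$ to $B$ that is active given $C$. Otherwise $A$ and $B$ are \emph{r-separated} by $C$.
\end{Def}

\begin{Thm}\label{Thm:sep}
Let $G$ be a DAG.
\begin{enumerate}[label=(\alph*)]
\item If $A$ and $B$ are r-separated by $C$, then $A\perp B\mid C$ for every admissible Markov measure.
\item There is a Markov exponent measure, concentrated on finitely many rays, with the following property: for all disjoint $A,B,C$, the relation $A\perp B\mid C$ holds if and only if $A$ and $B$ are r-separated by $C$.
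\end{enumerate}
\end{Thm}

The Poisson process explains the criterion. The nonzero coordinates of each point of $\xi$ form a rooted set. Two points can have the same image in $\xi_C$ only if their rooted sets agree on $C$. The theorem says that two such sets always suffice to account for a dependence. For example, in
\begin{equation}\label{eq:cass}
a\to c_1\leftarrow m\to c_2\leftarrow b
\end{equation}
the path from $a$ to $b$ is active given $\{c_1,c_2\}$. It has three parentless vertices, however, and a rooted set contains at most one of them. Thus every Markov measure satisfies $a\perp b\mid\{c_1,c_2\}$, and no admissible measure is faithful to \eqref{eq:cass} in the usual sense.

Directed Markov properties for infinite measures are developed in \cite{EIS,EIT,EGR,BFW}. We have not found the completeness question treated in this literature. The closest earlier result is that of Am\'endola, Kl\"uppelberg, Lauritzen and Tran \cite{AKLT}. They showed that \emph{ordinary} conditional independence in max-linear Bayesian networks is governed by $*$-separation, which admits only active paths with at most one collider; the graph \eqref{eq:cass} is their Cassiopeia graph. Theorem \ref{Thm:sep} assumes no functional form, and r-separation lies strictly between $d$-separation and $*$-separation. The survey \cite{EHLR} asks how $*$-separation compares with extremal conditional independence in max-linear models. As a by-product we show that they agree, when a statement is required to hold for all coefficients (Proposition \ref{Pro:maxlin}).

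We turn to information inequalities. Let $A_i,B_i,C_i$, $i=1,2,3$, be nine disjoint nonempty sets. Read indices modulo $3$ and write unions by juxtaposition. Consider the rule with premises
\begin{equation}\label{eq:prem}
A_i\perp C_{i+1}\mid C_i,\qquad
A_i\perp B_i\mid A_{i+1}C_iC_{i+1},\qquad
A_{i+1}\perp B_iC_i\mid B_{i+1}C_{i+1},\qquad i=1,2,3,
\end{equation}
and conclusion
\begin{equation}\label{eq:concl}
A_2\perp B_1\mid A_1C_1C_2.
\end{equation}
For a real function $h$ on the nonempty subsets of $V$, put
\[
\Delta(A;B\mid C)=h(AC)+h(BC)-h(ABC)-h(C).
\]
Call an independence relation \emph{submodular} if there is an $h$ such that, for all disjoint nonempty $A,B,C$, we have $\Delta(A;B\mid C)\ge0$, with equality exactly when $A\perp B\mid C$.

\begin{Thm}\label{Thm:info}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The premises \eqref{eq:prem} imply \eqref{eq:concl} for every submodular relation. They also do so for every probability distribution that has a density with respect to a product of $\sigma$-finite measures.
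\item There is an exponent measure with a positive Lebesgue density on $(0,\infty)^{12}$, and no mass elsewhere, for which \eqref{eq:prem} holds and \eqref{eq:concl} fails.
\end{enumerate}
\end{Thm}

Probability distributions with finite multiinformation have submodular relations \cite[Corollary 2.2]{Stu}, which is the basis of the method of structural imsets. Devriendt, Echave-Sustaeta Rodr\'iguez and R\"ottger \cite[Theorem 3.5]{DER} recently proved the same for H\"usler--Reiss exponent measures by finding an analogue of multiinformation. Theorem \ref{Thm:info} shows that no such analogue exists for general exponent measures with positive densities.

Section \ref{Sec:prelim} collects graph terminology and a lemma on supports. Section \ref{Sec:sep} proves Theorem \ref{Thm:sep} and compares the separation criteria. Section \ref{Sec:info} proves Theorem \ref{Thm:info}.

\section{Preliminaries}\label{Sec:prelim}

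Fix a topological order of $G$, and write $\pa(v)$ for the parents of $v$. Every vertex counts as its own ancestor and descendant. A walk may repeat vertices, and a path may not. An occurrence of a vertex on a walk is a \emph{collider} if it is interior and both adjacent edges point into it. All other occurrences, including the endpoints, are \emph{non-colliders}. A \emph{trek} is a path without colliders.

A walk is \emph{active} given $C$ if its non-colliders lie outside $C$ and each collider is an ancestor of a vertex of $C$. For walks in an induced subgraph, ancestry is taken in that subgraph. The set $C$ \emph{$d$-separates} $A$ from $B$ if no active path joins them. We use two standard facts; see \cite{GVP,LDLL}.
\begin{enumerate}[label=(F\arabic*)]
\item Two distinct vertices are joined by an active path if and only if they are joined by an active walk. The walk can then be chosen with all its colliders in $C$.
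\item If a semigraphoid satisfies $v\perp\{u:u<v\}\setminus\pa(v)\mid\pa(v)$ for every $v$, then it contains all $d$-separation statements of $G$.
\end{enumerate}

Write $\supp(y)=\{v:y_v\ne0\}$. The next lemma is the single-big-jump principle that underlies the structural models of \cite{BFW}.

\begin{Lem}\label{Lem:supp}
If $\Lambda$ is Markov, then $\supp(y)$ is rooted for $\Lambda$-almost every $y$.
\end{Lem}
\begin{proof}
A nonempty set that is not rooted contains two vertices $u<v$ that have no parent in the set. In particular $u\notin\pa(v)$. For each such pair, (C1) for the relation $u\perp v\mid\pa(v)$ gives $\Lambda(y_u\ne0,\,y_v\neq0,\,y_{\pa(v)}=0)=0$.
\end{proof}

\section{Separation in directed acyclic graphs}\label{Sec:sep}

\subsection{Soundness}

We fix the zero pattern of $y_C$ and condition also on the coordinates that this pattern forces to vanish. Working in one context at a time goes back to \cite{BFGK}. The unknown root of a point acts as a hidden common cause, like the mixture label in \cite{SPU}.

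\begin{proof}[Proof of Theorem \ref{Thm:sep}(a)]
Suppose that $A$ and $B$ are r-separated by $C$. A rooted set $W$ that meets $A$ and $B$ and misses $C$ would contain a trek from $A$ to $B$, giving an r-connection with $W'=W$. So Lemma \ref{Lem:supp} yields (C1).

For (C2), fix a nonempty $S\subseteq C$ and work on $\{\supp(y_C)=S\}$. Consider the rooted sets $W$ with $W\cap C=S$. If there are none, this event is null. Otherwise let $R$ be the set of their roots, let $W_r$ be the union of those with root $r$, and put
\[
U=\bigcup_{r\in R}W_r,\qquad I=\bigcap_{r\in R}W_r\supseteq S,\qquad N=V\setminus(U\cup C).
\]
Each $W_r$ is rooted. By maximality,
\begin{equation}\label{eq:closed}
\text{each of $W_r$, $U$ and $I$ contains all children of its vertices that lie outside $C$.}
\end{equation}
By Lemma \ref{Lem:supp}, $y_N=0$ almost everywhere on the event under consideration. We claim that $C\cup N$ $d$-separates $A\cap U$ from $B\cap U$. This will prove (C2). Indeed, on this event, conditioning on $y_{C\cup N}$ is the same as conditioning on $y_C$, and the coordinates in $(A\cup B)\setminus U$ vanish.

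Suppose the claim fails. By (F1), there is a walk $\pi$ from some $a\in A$ to some $b\in B$ with non-colliders in $U\setminus C$ and colliders in $C\cup N$. Each collider is a child of a non-collider, so by \eqref{eq:closed} it lies in $C$. Let $J$ be the set of vertices of $C$ that have a parent in $I$. The sets $W_r\cup J$, $r\in R$, are rooted, and all meet $C$ in $S\cup J$. If all non-colliders of $\pi$ lie in $I$, then $\pi$ lies in $W_r\cup J$, contrary to r-separation.

Otherwise let $u$ and $u'$ be the first and last non-colliders of $\pi$ outside $I$. All vertices before $u$ and after $u'$ lie in $I\cup J$. The edge preceding $u$, if there is one, points away from $u$: otherwise the preceding vertex would be a non-collider in $I$, and \eqref{eq:closed} would put $u$ in $I$. Likewise, the edge following $u'$ points away from $u'$.

Choose $r,r'\in R$ with $u\in W_r$ and $u'\in W_{r'}$. A directed path from $r$ to $u$ in $W_r$ avoids $C$, since otherwise its last vertex in $C$ would lie in $S\subseteq I$ and force $u\in I$. The same holds for $r'$ and $u'$. Let $s$ be the first vertex of $S$ in the topological order. Directed paths from $r$ to $s$ in $W_r$, and from $r'$ to $s$ in $W_{r'}$, meet $C$ only at $s$. Replace the part of $\pi$ between $u$ and $u'$ by
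\[
u\leftarrow\cdots\leftarrow r\to\cdots\to s\leftarrow\cdots\leftarrow r'\to\cdots\to u'.
\]
The new walk has its colliders in $C$ and its non-colliders outside $C$. It lies in $(W_r\cup J)\cup(W_{r'}\cup J)$, again contrary to r-separation.
\end{proof}

\subsection{Completeness}

We use a discrete case of the extremal structural causal models of \cite{BFW}; compare the functional representation in \cite[Proposition 1.3]{BR}. A \emph{recursive model} consists of weights $\omega_r\geq0$, $r\in V$, and finitely supported probability kernels $K_v$ from $[0,\infty)^{\pa(v)}$ to $[0,\infty)$. We require that $K_v(\cdot\mid0)=\delta_0$, and that $K_v(\cdot\mid t\eta)$ be the image of $K_v(\cdot\mid\eta)$ under multiplication by $t>0$. Define $Z^r$ by setting $Z^r_r=1$ and drawing every other $Z^r_v$ from $K_v(\cdot\mid Z^r_{\pa(v)})$, in topological order. The model has the exponent measure
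\begin{equation}\label{eq:rec}
\Lambda=\sum_z w(z)\int_0^\infty\delta_{tz}\,t^{-2}\,dt,\qquad w(z)=\sum_r\omega_r\,\mathbb P(Z^r=z),
\end{equation}
where the sum over $z$ is finite. Call a vector \emph{possible, with source $r$}, if $\omega_r>0$ and it is a positive multiple of an atom of $Z^r$.

The measure \eqref{eq:rec} is Markov by (F2). Indeed, on $\{y_{\pa(v)}\neq0\}$ the conditional law of $y_v$ given all earlier coordinates is $K_v(\cdot\mid y_{\pa(v)})$. On $\{y_{\pa(v)}=0\}$, we have $y_v\ne0$ only if $v$ is the source, and then all earlier coordinates vanish.

For $\gamma\neq0$, the conditional law of $(y_A,y_B)$ given $y_C=\gamma$ is proportional to the table
\begin{equation}\label{eq:table}
M_\gamma(\alpha,\beta)=\sum_{(z,t):\ tz_A=\alpha,\ tz_B=\beta,\ tz_C=\gamma}w(z)/t .
\end{equation}
Thus (C1) says that certain weights $w(z)$ vanish, and (C2) says that all $2\times2$ minors of these tables vanish.

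The usual completeness proofs let a vertex pass an arbitrary symbol to its children. Homogeneity forbids this, because a child can react only to the zero pattern and the ratios of its parents' values. We therefore mark the vertices with distinct primes and use unique factorization.

\begin{Pro}\label{Pro:witness}
If the vertices $a$ and $b$ are r-connected given $C$, then $a\perp b\mid C$ fails in some recursive model.
\end{Pro}

\begin{proof}
Take $W,W'$ as in Definition \ref{Def:rsep}, with $W=W'$ if this is possible. Let $r,r'$ be their roots, put $H=G[W\cup W']$ and $S=W\cap C$, and let $\pi$ be an active path from $a$ to $b$ in $H$. Throughout the proof, ancestry refers to $H$. Enlarge $W$ and $W'$ to the sets of all descendants of $r$ and $r'$. This changes neither $H$ nor $S$. Now $W$, $W'$ and $I=W\cap W'\supseteq S$ are closed under taking descendants. If $S=\emptyset$, then $\pi$ is a trek, whose vertex set is rooted, so $W=W'$.

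\medskip\noindent$\bullet$ \emph{The shape of $\pi$ when $W\neq W'$.}
Here no single rooted set carries an active walk from $a$ to $b$. In particular $\pi$ leaves $I$. Let $u$ and $u'$ be its first and last vertices outside $I$. Since $I$ is closed under descendants, the edge preceding $u$ points away from $u$, and the edge following $u'$ points away from $u'$, whenever these edges exist. So $u$ and $u'$ are non-colliders. Also, every directed path in $H$ ending at $u$ or $u'$ avoids $S$.

If $u$ and $u'$ both lay in $W$, joining them through $r$ would give an active walk in $G[W]$. The same applies to $W'$. After possibly exchanging the two names, we thus have
\[
u\in W\setminus I,\qquad u'\in W'\setminus I.
\]
Let $s$ be the first vertex of $S$ in the topological order. We claim that
\begin{equation}\label{eq:shape}
\text{no vertex of $I\setminus S$ on $\pi[a,u]$ or $\pi[u',b]$ is an ancestor of $s$.}
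\end{equation}
Suppose $m$ is such a vertex on $\pi[a,u]$. A directed path from $r'$ to $m$ in $W'$ avoids $S$, because $m<s$. Follow $\pi$ from $a$ to $m$, go back along this path to $r'$, go down to $u'$, and follow $\pi$ to $b$. This walk lies in $W'$. It is active whether or not $m$ is a collider on it, since $m$ is an ancestor of $s$ outside $S$. This is a contradiction. The other segment is treated in the same way.

\medskip\noindent$\bullet$ \emph{The model.}
Choose distinct primes $p_v$ for $v\in I\setminus S$, and put $p_v=1$ for all other $v$. Define
\[
x^0_v=\mathbf 1_W(v),\qquad x^1_v=p_v\mathbf 1_{W'}(v).
\]
Given a parent vector $\eta\neq0$ at $v$, call $\tau\in\{0,1\}$ \emph{available} if $\eta=tx^\tau_{\pa(v)}$ for some $t>0$. The kernel $K_v$ picks an available $\tau$ uniformly and returns $tx_v^\tau$. It returns $0$ if none is available. Give weight $1$ to $r$ and $r'$, and weight $0$ to all other vertices.

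Both $x^0$ and $x^1$ are possible, and $x^0_C=x^1_C$. If $S=\emptyset$, then $x^0$ violates (C1). So let $S\ne\emptyset$, and suppose that $a\perp b\mid C$. By \eqref{eq:table}, some possible vector $z$ satisfies
\begin{equation}\label{eq:target}
z_C=x^0_C,\qquad z_a=x^1_a,\qquad z_b=x^0_b.
\end{equation}
Clearly $z$ vanishes outside $H$. If $v\in I$ and $z_v=0$, then $z$ vanishes at every child of $v$. Indeed, the child is not the source, and nothing is available there because $x^0_v,x^1_v>0$. Zeros in $I$ therefore propagate to all descendants, and \eqref{eq:target} gives
\begin{equation}\label{eq:pos}
z_v>0\quad\text{for every $v\in I$ that is an ancestor of a vertex of $S\cup\{a,b\}$.}
\end{equation}
This covers every vertex of $\pi$ that lies in $I$.

\medskip\noindent$\bullet$ \emph{A product formula.}
A vertex $v$ with $z_v>0$ and $z_{\pa(v)}\neq0$ is not the source. So we can fix for it a pair $(\tau,t)$ such that $z=tx^\tau$ on $\{v\}\cup\pa(v)$. Let $v_0,\dots,v_n$ be a path on which $z$ is positive. For $1\le j\le n$, let $(\tau_j,t_j)$ be the pair of the head of the edge between $v_{j-1}$ and $v_j$. Let $(\tau_0,t_0)$ and $(\tau_{n+1},t_{n+1})$ be any \emph{end pairs}, meaning that $z_{v_0}=t_0x^{\tau_0}_{v_0}$ and $z_{v_n}=t_{n+1}x^{\tau_{n+1}}_{v_n}$. Then $t_jx_{v_j}^{\tau_j}=t_{j+1}x_{v_j}^{\tau_{j+1}}>0$ for $0\le j\le n$, and hence
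\begin{equation}\label{eq:prod}
\frac{t_{n+1}}{t_0}=\prod_{j=0}^n p_{v_j}^{\,\tau_j-\tau_{j+1}}.
\end{equation}
If $\tau_j\neq\tau_{j+1}$, then $v_j$ lies in $I$ and is not a collider. Suppose now that the path is a segment of $\pi$ between two non-colliders, and that $\tau_0\neq\tau_{n+1}$. Since non-colliders of $\pi$ avoid $S$, the product \eqref{eq:prod} contains a prime $p_m$ with exponent $\pm1$, for some $m\in I\setminus S$ on the segment.

\medskip\noindent$\bullet$ \emph{The contradiction.}
If $W=W'$, apply this to all of $\pi$, with end pairs $(1,1)$ and $(0,1)$. The left side of \eqref{eq:prod} is $1$, which is impossible.

Let $W\neq W'$, and suppose that $z$ has source $r$. The parents in $H$ of a vertex of $W\setminus I$ lie in $W\setminus I$, so only $\tau=0$ can be available at such a vertex. By induction, $z_v=z_r>0$ on $W\setminus I$. Together with \eqref{eq:pos}, this shows that $z$ is positive on $\pi[a,u]$. Apply \eqref{eq:prod} to this segment, with end pairs $(1,1)$ and $(0,z_r)$. We find that $z_r$ is a rational number whose factorization involves $p_m$ for some $m\in I\setminus S$ on $\pi[a,u]$.

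The vector $z$ is also positive on a directed path from $r$ to $s$. Apply \eqref{eq:prod} to that path, with end pairs $(0,z_r)$ and $(0,1)$. It shows that only primes attached to ancestors of $s$ occur in $z_r$. This contradicts \eqref{eq:shape}.

If $z$ has source $r'$, then $z_v=z_{r'}$ on $W'\setminus I$. Apply the same argument to the segment from $b$ to $u'$, with end pairs $(0,1)$ and $(1,z_{r'})$, and to a directed path from $r'$ to $s$.
\end{proof}

It remains to make all these failures occur at once. We use the polynomial argument of Meek \cite{Meek}.

\begin{proof}[Proof of Theorem \ref{Thm:sep}(b)]
For each r-connected triple $(a,b,C)$, take a model from Proposition \ref{Pro:witness}. Add one model with all weights positive, so that no coordinate will vanish identically. Denote these finitely many models by $(\omega^k,K^k)$. For a probability vector $\theta$, consider the recursive model with weights $\sum_k\theta_k\omega^k_r$ and kernels $\sum_k\theta_kK^k_v$.

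The vectors $z$ in \eqref{eq:rec} belong to a finite set that does not depend on $\theta$, and each $w(z)$ is a polynomial in $\theta$. The failure in the $k$th model is expressed by a weight $w(z)$ or a minor of \eqref{eq:table} being nonzero at the $k$th vertex of the simplex. These finitely many polynomials do not vanish identically on the simplex, so they are simultaneously nonzero at some interior point $\theta$. For that $\theta$, every r-connected statement about two vertices fails. By decomposition, so does every r-connected statement about two sets. All other statements hold by part (a).
\end{proof}

\begin{Rem}
The criterion can be checked in polynomial time. Fix $r$ and $r'$, and repeatedly delete from $G$ every vertex of $C$ that is not a descendant of both in the current graph. By induction, sets $W,W'$ with these roots and with $W\cap C=W'\cap C$ contain no deleted vertex. If both roots survive, their final descendant sets form the largest such pair. Hence one $d$-separation test for each pair of roots suffices.
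\end{Rem}

\subsection{Comparison with other criteria}

Following \cite{AKLT}, say that $C$ \emph{$*$-separates} $A$ from $B$ if no active path with at most one collider joins them.

\begin{Pro}\label{Pro:compare}
In every DAG, $d$-separation implies r-separation, and r-separation implies $*$-separation. The first implication is an equivalence if $V$ is rooted. The second is an equivalence if the skeleton of $G$ is a forest.
\end{Pro}

\begin{proof}
The first implication is immediate. For its converse when $V$ is rooted, take $W=W'=V$.

For the second, note that the vertex set of a trek is rooted. Given an active path with exactly one collider $k$, take a directed path from $k$ that meets $C$ only at its last vertex $s$. Adjoining it to each of the two treks that end at $k$ gives rooted sets $W,W'$, both of which meet $C$ in $\{s\}$.

Finally, let the skeleton be a forest, and suppose that an active path in $G[W\cup W']$ has two colliders $k_1,k_2$. These have descendants $s_1,s_2\in W\cap W'\cap C$. Since $W$ and $W'$ are connected, both contain the unique path from $s_1$ to $s_2$. This path includes $k_1$ and the parent of $k_1$ on the side of $k_2$. One of the two sets also contains the other neighbor of $k_1$ on the active path. A rooted set containing a vertex and two of its parents produces a cycle in the skeleton, which is a contradiction.
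\end{proof}

\begin{Eg}
The graph \eqref{eq:cass} shows that the first implication is strict. For the second, take
\[
a\to c_1\leftarrow r\to s\leftarrow r'\to c_2\leftarrow b,\qquad a\leftarrow s\to b,
\]
with $C=\{c_1,s,c_2\}$. The only active path from $a$ to $b$ has three colliders, so $a$ and $b$ are $*$-separated. They are r-connected through $W=V\setminus\{r'\}$ and $W'=V\setminus\{r\}$, and through no single rooted set.
\end{Eg}

\begin{Eg}
With hidden variables, r-separation can detect a missing edge that $d$-separation cannot. Take
\[
a\to c_1\leftarrow l\to c_2\leftarrow l'\to b,\qquad c_1\to c_3\leftarrow c_2,\qquad c_3\to b,
\]
with $l,l'$ hidden. No subset of $C=\{c_1,c_2,c_3\}$ $d$-separates $a$ from $b$. Given $C$, however, the only active path between them contains the three parentless vertices $a,l,l'$. So $a\perp b\mid C$ for every Markov measure.
\end{Eg}

The exponent measure of a max-linear Bayesian network on $G$ is given by the recursive model with weights $\omega_r=1$ and deterministic kernels $z_v=\max_{u\in\pa(v)}\lambda_{uv}z_u$, where $\lambda_{uv}\geq0$.

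\begin{Pro}\label{Pro:maxlin}
The relation $A\perp B\mid C$ holds for the exponent measures of all max-linear Bayesian networks on $G$ if and only if $C$ $*$-separates $A$ from $B$.
\end{Pro}

\begin{proof}
Say that $r$ \emph{reaches} $v$ if some directed path from $r$ to $v$ avoids $C$. The value $Z^r_v$ is the largest product of coefficients along a directed path from $r$ to $v$. If $r$ does not reach $v\notin C$, split each such path at its last vertex in $C$. This gives $Z^r_v=g_v(Z^r_C)$ for a homogeneous function $g_v$ that does not depend on $r$.

If (C1) fails, one source therefore reaches both $A$ and $B$, which gives an active trek. If (C2) fails at $\gamma$, then neither $y_A$ nor $y_B$ is conditionally constant. So there are sources $r,r'$ with $Z^r_C,Z^{r'}_C$ proportional to $\gamma$ that reach some $a\in A$ and some $b\in B$, respectively. Let $s$ be the first vertex of $\supp(\gamma)$. We obtain treks from $a$ and from $b$ that end with an arrow into $s$ and meet $C$ only there. Follow the first trek until it meets the second, and then follow the second to $b$. This is an active path with at most one collider.

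Conversely, if there is an active trek from $A$ to $B$, give its edges coefficient $1$ and all other edges coefficient $0$. Then (C1) fails. If there is none, take an active path from $a\in A$ to $b\in B$ with one collider, and a directed path from the collider that meets $C$ only at its end $s$. Use coefficient $1$ on these two paths and $0$ elsewhere. Given $y_C=\mathbf 1_{\{s\}}$, the values $(1,0)$ and $(0,1)$ of $(y_a,y_b)$ occur. The value $(1,1)$ does not, since it would yield an active trek. So (C2) fails.
\end{proof}

\section{Information inequalities}\label{Sec:info}

\subsection{Validity of the rule}

\begin{proof}[Proof of Theorem \ref{Thm:info}(a)]
Write $A,B,C$ for the sets with index $i$, and $A',B',C'$ for those with index $i+1$. For any $h$, expanding the definition of $\Delta$ gives
\begin{align*}
\Delta(A;B\mid C)+\Delta(A;C'\mid BC)&=\Delta(A;B\mid CC')+\Delta(A;C'\mid C),\\
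\Delta(A;B\mid CC')+\Delta(A';B\mid ACC')&=\Delta(A';B\mid CC')+\Delta(A;B\mid A'CC'),\\
\Delta(A';B\mid CC')+\Delta(A';C\mid C')+\Delta(A';B'\mid BCC')&=\Delta(A';B'\mid C')+\Delta(A';BC\mid B'C').
\end{align*}
The last terms on the right correspond to the premises \eqref{eq:prem}. Add the three lines and sum over $i$. The first terms on the two sides cancel. Under the premises, the twelve remaining terms $\Delta_1,\dots,\Delta_{12}$ on the left thus sum to zero. One of them corresponds to \eqref{eq:concl}. For a submodular relation they are all nonnegative, so they all vanish.

For a random vector $X$ with marginal densities $f_D$, use the random function $h(D)=-\log f_D(X_D)$. A conditional independence holds exactly when the corresponding $\Delta$ vanishes almost surely. So again $\sum_j\Delta_j=0$. Moreover $\mathbb E e^{-\Delta_j}\le1$, since $f_{AC}f_{BC}/f_C$ is a probability density for any disjoint $A,B,C$. The nonnegative variable $\sum_j(e^{-\Delta_j}-1+\Delta_j)$ therefore has expectation at most zero. Hence every $\Delta_j$ vanishes almost surely.
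\end{proof}

\subsection{A counterexample of infinite mass}

The premises say that $(A_i,B_i)$ is a noisy copy of $(A_{i+1},B_{i+1})$. Going around the cycle, a probability distribution can afford no loss of information. In our construction $C_i$ carries an integer label, and larger labels come with stronger dependence between $A_i$ and $B_i$. The loss at each label is then paid for by placing a large mass on the next label. Deferring a discrepancy to infinity in this way is familiar from the paradoxes of improper priors \cite{Stone}.

For pairs of signs $\sigma=(\alpha,\beta)$ and $\sigma'=(\alpha',\beta')$ in $\{\pm1\}^2$, define the probability tables
\[
Q_\phi(\sigma)=\frac{1+\phi\alpha\beta}{4},\qquad
P_{\kappa,\phi}(\sigma,\sigma')=\frac{1+\kappa\alpha\alpha'}{2}\cdot\frac{1+\kappa\beta\beta'}{2}\,Q_\phi(\sigma'),
\]
where $0\le\kappa<1$ and $0\le\phi<1/2$. The marginals of $P_{\kappa,\phi}$ in $\sigma$ and $\sigma'$ are $Q_{\kappa^2\phi}$ and $Q_\phi$, and $P_{0,\phi}\geq1/32$. Fix $0<\phi_1<\phi_2<\cdots<1/2$.

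A \emph{configuration} consists of positive integer labels $n_1,n_2,n_3$ with $n_i\equiv i\pmod 3$, and a pair of signs $\sigma_i=(\alpha_i,\beta_i)$ attached to each label. Let $\mu$ be a measure on configurations. For labels $n,p$ with $p\equiv n+1\pmod3$, write $T_{n,p}(\sigma,\sigma')$ for the mass of the configurations that contain $n$ with signs $\sigma$ and $p$ with signs $\sigma'$.

\begin{Lem}\label{Lem:mu}
There is a measure $\mu$ that charges every configuration and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $n$, the total mass $\mu_n$ of the configurations containing the label $n$ is finite.
\item Every table $T_{n,p}$ is a positive multiple of $P_{\kappa,\phi_p}$ for some $\kappa=\kappa_{n,p}\in[0,1)$, and $\kappa_{n,n+1}>0$.
\end{enumerate}
\end{Lem}

\begin{proof}
At stage $n=1,2,\dots$ we define $\mu$ on the configurations whose smallest label is $n$. Each stage will add finite mass, which gives (i). Each stage will also be invariant under reversing all signs simultaneously.

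Fix $n$. Below, $p$ runs over $n+1,n+4,\dots$ and $q$ runs over $n+2,n+5,\dots$. Stage $n$ is the last one that affects $T_{n,p}$ and $T_{q,n}$, and every table in (ii) has one of these forms for exactly one $n$. Let $T^-_{n,p}$ and $T^-_{q,n}$ be the contributions of earlier stages. Their total masses, written $|\cdot|$, are summable over $p$ and $q$. For $p\ge n+4$ and $q\geq n+5$, put
\[
F_p=\bigl(32|T^-_{n,p}|+2^{-p}\bigr)P_{0,\phi_p}-T^-_{n,p},\qquad
\widetilde F_q=\bigl(32|T^-_{q,n}|+2^{-q}\bigr)P_{0,\phi_n}-T^-_{q,n}.
\]
These tables are positive and have summable masses. For the two remaining indices put
\[
F_{n+1}=M'P_{\kappa,\phi_{n+1}}-T^-_{n,n+1},\qquad
\widetilde F_{n+2}=MP_{0,\phi_n}-T^-_{n+2,n}.
\]
We choose $M,M',\kappa$ so that the two families agree on the signs at $n$:
\begin{equation}\label{eq:balance}
\sum_{p,\sigma'}F_p(\sigma,\sigma')=\sum_{q,\sigma''}\widetilde F_q(\sigma'',\sigma)=:g(\sigma).
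\end{equation}
A function of $\sigma$ that is invariant under sign reversal is affine in $\alpha\beta$. So \eqref{eq:balance} takes the form
\[
M'Q_{\kappa^2\phi_{n+1}}(\sigma)=MQ_{\phi_n}(\sigma)+\tfrac14(e_0+e_1\alpha\beta),
\]
where the real numbers $e_0,e_1$ do not depend on $M,M',\kappa$. It is solved by
\[
M'=M+e_0,\qquad \kappa^2=\frac{M\phi_n+e_1}{(M+e_0)\phi_{n+1}}.
\]
As $M\to\infty$, we have $\kappa^2\to\phi_n/\phi_{n+1}\in(0,1)$. For large $M$ we can therefore take $0<\kappa<1$, and both $F_{n+1}$ and $\widetilde F_{n+2}$ are positive.

Give the configuration with labels $q,n,p$ and signs $\sigma'',\sigma,\sigma'$ the mass
\[
\widetilde F_q(\sigma'',\sigma)\,F_p(\sigma,\sigma')/g(\sigma).
\]
These masses are positive and invariant under sign reversal, and their sum is $|g|<\infty$. By \eqref{eq:balance}, they add $F_p$ to $T^-_{n,p}$ and $\widetilde F_q$ to $T^-_{q,n}$. This proves (ii).
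\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:info}(b)]
\leavevmode

\noindent$\bullet$ \emph{The exponent measure.}
Given a configuration, draw independent variables $L_i,U_i,U_i'$, $i=1,2,3$, as follows. If $n_i=3k+i$, let $L_i$ be uniform on $(k,k+1]$. Let $U_i$ be standard exponential, conditioned on $U_i>1$ if $\alpha_i=1$ and on $U_i\le1$ if $\alpha_i=-1$. Define $U_i'$ from $\beta_i$ in the same way. These variables determine the configuration. Mixing over $\mu$ gives a measure with a positive density on $(0,\infty)^9$.

Take its product with the measure $(\rho_1+\rho_2+\rho_3)^{-4}d\rho$ on $(0,\infty)^3$, which is homogeneous of order $-1$ and has marginals $\rho_i^{-2}d\rho_i/6$. Choose $\varepsilon_n>0$ with $\sum_n n\varepsilon_n\mu_n<\infty$, and put $R_i=\varepsilon_{n_i}\rho_i$. Let $\Lambda$ be the image of the product measure under
\[
y_{C_i}=(R_i,\,R_iL_i),\qquad y_{A_i}=R_iU_i,\qquad y_{B_i}=R_iU'_i .
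\]
This map is a bijection of $(0,\infty)^{12}$, and it is a diffeomorphism on the interior of each set where the labels are constant. Hence $\Lambda$ has a positive density. It is homogeneous of order $-1$, because the map is linear in $\rho$. We have $L_i\le n_i$, and $U_i,U_i'$ have conditional means at most $2$. Thus $\Lambda(y_v>1)\le\sum_n n\varepsilon_n\mu_n<\infty$ for each of the twelve coordinates, and $\Lambda$ is an exponent measure.

\medskip\noindent$\bullet$ \emph{The independence statements.}
Since $\Lambda$ is carried by $(0,\infty)^{12}$, only (C2) needs attention. The vector $y_{C_i}$ is equivalent to $(\rho_i,L_i)$ and determines $n_i$. Given $(y_{C_i},y_{C_{i+1}})$, the signs $(\alpha_i,\beta_i,\alpha_{i+1},\beta_{i+1})$ have law $P_{\kappa,\phi}$, with $\kappa=\kappa_{n_i,n_{i+1}}$ and $\phi=\phi_{n_{i+1}}$. Given the signs as well, the four coordinates $y_{A_i},y_{B_i},y_{A_{i+1}},y_{B_{i+1}}$ are independent. The law of each depends only on its own sign and its own $R_j$, and together with $R_j$ it determines that sign. So it suffices to inspect $P_{\kappa,\phi}$.

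The sign $\alpha_i$ is uniform for all $\kappa$ and $\phi$, which gives the first premise. The sequence $\alpha_i,\alpha_{i+1},\beta_{i+1},\beta_i$ is a Markov chain, which gives the second. Given $(\beta_i,\beta_{i+1})$, the sign $\alpha_{i+1}$ has mean $\phi_{n_{i+1}}\beta_{i+1}$. This involves neither $\beta_i$ nor $y_{C_i}$, which gives the third.

Finally, the law of $(\alpha_1,\alpha_2,\beta_1)$ is $(1+\kappa\alpha_1\alpha_2)(1+\kappa\phi\alpha_2\beta_1)/8$. Under it,
\[
\mathrm{Cov}(\alpha_2,\beta_1\mid\alpha_1)=\kappa\phi(1-\kappa^2).
\]
This is nonzero on the set $\{n_2=n_1+1\}$, which has positive mass. Hence \eqref{eq:concl} fails.
\end{proof}

\begin{Rem}
The density constructed here is piecewise smooth but not continuous. We do not know whether it can be made both positive and continuous, nor the smallest dimension in which an exponent measure can fail to have a submodular relation.
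\end{Rem}

\end{document}
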